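# Causal Identification from Marginal Studies with One Exponentially Large Pseudoinverse

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect is identifiable when a causal diagram and a collection of available distributions determine its value. Lee and Bareinboim (2021) showed that the pseudoinverse of a probability table recovers some effects that graphical criteria miss. In this paper, we determine how far this idea extends. We consider positive discrete models, unconditional observational and experimental marginals, and effects that are identifiable for all finite domain sizes. We first prove that, for each choice of domains, every such effect equals $\mathbf u^\top\mathbf M^\dagger\mathbf v$, where all entries are at most quadratic in the available probabilities. No rank assumption is needed. For $n$ variables with at most $d$ states each and at most $\ell$ bidirected edges per variable, a matrix of order $2^{d^{O((\ell+1)n)}}$ suffices. We then construct diagrams without bidirected edges in which any such formula that is valid in all positive models needs order $2^{d^{\Omega(n)}}$. The lower bound persists with any fixed number of nested pseudoinverses, even if the formula need only tell whether the effect exceeds $1/2$. Finally, we show that once a conditional distribution is admitted as input, there are identifiable effects with no such formula of any size.

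## 1 Introduction

Evidence about a causal system is often spread over studies that measure different variables. The identification problem asks whether these studies, together with a causal diagram $\mathcal G$, determine an effect $P_{\mathbf x}(\mathbf y)$. An identification algorithm is also expected to return a formula for it.

One line of work builds formulas from sums, products and ratios. It is complete when every study records all variables on which it does not intervene [20, 18, 14, 7], and it has sound extensions to marginal studies [12, 11]. Kivva, Novik and Kiyavash [8] recently proved that these operations are insufficient in general. They exhibit an identifiable effect that no single rational function computes in all positive models.

A second line of work, due to Lee and Bareinboim [13], adds the Moore–Penrose pseudoinverse. Consider $X\to A\to B\to Y$ with the studies $P(X,B)$, $P(A,B)$ and $P(A,Y)$. Their *intermediary criterion*, rewritten with joint probabilities, gives

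$$P_x(y)=\mathbf P(y,A)\,\big[P(x)\,\mathbf P(B,A)\big]^\dagger\,\mathbf P(B,x).\tag{1}$$

This holds whatever the rank of the middle table, and the same argument solves the example of [8]. The criteria in [13] are sufficient conditions. They leave open whether further operations will be needed, such as radicals or eigenvalues, and how large the matrices must become.

We answer both questions for positive models on finite domains. Our contributions are as follows.

1. We show that if unconditional studies identify an effect for all domain sizes, then the effect is constant even over the *complex* solutions of the equations that positive data impose (Sec. 3).
2. We deduce that, for each choice of domains, every such effect has a formula of the same shape as Eq. (1) (Thm. 1).
3. We prove a lower bound on the size of all formulas built from arithmetic and pseudoinverses that are valid in every positive model (Thm. 2). For diagrams without bidirected edges, the two bounds give the worst-case order of the matrix as $2^{d^{\Theta(n)}}$. For binary variables this is doubly exponential in $n$.
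4. We show that the restriction to unconditional studies is necessary (Prop. 1).

Elimination methods were applied to identification in linear models in [5]. The gap between determining a quantity and expressing it also appears in the theory of database views [16]. We credit specific techniques where they are used.

## 2 Preliminaries

**Models and studies** Let $\mathcal G$ be an acyclic diagram over $n$ variables $\mathbf V$ with finite domains. Each bidirected edge stands for its own latent parent of its two ends. Latent variables are independent and have arbitrary domains. A model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$.

A *study* is a pair $(\mathbf I,\mathbf O)$ of disjoint subsets of $\mathbf V$. It supplies $P_{\mathbf i}(\mathbf o)$ for all $\mathbf i,\mathbf o$, and it is *observational* if $\mathbf I=\emptyset$. For a collection $\mathbb D$ of studies, $\mathbf p$ denotes the list of all supplied probabilities. In a positive model they are all positive.

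For disjoint $\mathbf X$ and $\mathbf Y$, the effect of $\mathbf X$ on $\mathbf Y$ is *identifiable* from $(\mathcal G,\mathbb D)$ if, for every choice of finite domains, positive models with the same $\mathbf p$ agree on every $P_{\mathbf x}(\mathbf y)$.

**Formulas** A *pseudoinverse formula of order $N$* is an expression $\mathbf u^\top\mathbf M^\dagger\mathbf v$ in which $\mathbf M$ has at most $N$ rows and columns, and all entries of $\mathbf u,\mathbf M,\mathbf v$ are polynomials of degree at most two in $\mathbf p$.

Our lower bounds cover a wider class. A *matrix program of length $h$ and order $N$* computes $h$ matrices in turn, each with at most $N$ rows and columns. Each matrix is either

- the pseudoinverse of an earlier matrix, or
- a matrix whose entries are real polynomials of degree at most $N$ in $\mathbf p$ and the earlier entries.

The output is an entry of the last matrix. A pseudoinverse formula of order $N\ge2$ is a program of length three. Division uses the pseudoinverse of a diagonal matrix, so programs also express conditioning, elementwise ratios and the matrix equations of [13]. Both formulas and programs may depend on the domain sizes.

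## 3 Identifiability and Complex Solutions

In this section, we remove the inequality constraints from the identification problem, which makes it accessible to linear algebra.

Let $\mathbf W$ consist of $\mathbf V$ and the latent variables. A *complex model* $\theta$ gives each $W\in\mathbf W$ a finite domain and a complex table $\theta_W(w\mid\mathbf{pa}_W)$ that sums to one over $w$. The truncated factorization defines the study tables $\mathbf F(\theta)$ and the effect $q(\theta)=P_{\mathbf x}(\mathbf y)$ as polynomials in $\theta$. Throughout this section, $\theta$ and $\theta'$ are complex models on the same domains, and $\mathbf F(\theta)=\mathbf F(\theta')$ has positive real entries.

**C-Factors of a Study** Fix a study $(\mathbf I,\mathbf O)$. Call a vertex *hidden* if it lies outside $\mathbf I\cup\mathbf O$, and call an edge hidden if its tail is. A set $\mathbf S\subseteq\mathbf W\setminus\mathbf I$ is *closed* if it contains the hidden parents of its members. Its *components* are its connected components under hidden edges, and these are closed as well.

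For closed $\mathbf S$, let $Q[\mathbf S]$ be $\prod_{W\in\mathbf S}\theta_W$ summed over the hidden variables in $\mathbf S$. It factorizes over the components of $\mathbf S$. Call $\mathbf S$ *determined* if $\theta$ and $\theta'$ give the same positive function $Q[\mathbf S]$. The following is the usual c-factor reduction [20], checked for complex models.

**Lemma 1.** *If a closed set $\mathbf S$ has an undetermined component, then some $\mathbf T\subseteq\mathbf W\setminus\mathbf I$ has these properties: $\mathbf T$ is connected under hidden edges; $\mathbf T\cap\mathbf S$ and $\mathbf T\setminus\mathbf S$ are nonempty; and every vertex of $\mathbf T\setminus\mathbf S$ has a child in $\mathbf T$.*

*Proof.* The set $\mathbf W\setminus\mathbf I$ is determined. Deleting from a determined set a vertex that has no child in it leaves a determined set, by summing out that vertex.

Components of determined sets are also determined. Let $\mathbf C$ be a component of a determined set $\mathbf T$, and let $\mathbf T_k$ consist of the first $k$ vertices of $\mathbf T$ in a topological order. Each $\mathbf T_k$ is determined, and $Q[\mathbf T_k]=Q[\mathbf T_k\cap\mathbf C]\,Q[\mathbf T_k\setminus\mathbf C]$, so both factors are nonzero. By telescoping, $Q[\mathbf C]$ is the product of $Q[\mathbf T_k]/Q[\mathbf T_{k-1}]$ over those $k$ whose vertex lies in $\mathbf C$.

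Now let $\mathbf C$ be an undetermined component of $\mathbf S$, and take a minimal determined set $\mathbf T\supseteq\mathbf C$. By minimality, $\mathbf T$ is connected and every vertex of $\mathbf T\setminus\mathbf C$ has a child in $\mathbf T$. Since $\mathbf T$ is connected and strictly contains a component of $\mathbf S$, it is not contained in $\mathbf S$. □

**From Complex Models to Positive Models** We encode a complex model as a small perturbation of a positive one. Such a perturbation could reveal undetermined c-factors. We cancel those terms with parities, in the spirit of the hedge construction [18]. Perturbation arguments for latent variable models also appear in [4].

**Lemma 2.** *If the effect is identifiable, then $q(\theta)=q(\theta')$.*

*Proof.* Let $\mathbf D$ consist of $\mathbf Y$ and all vertices with a directed path to $\mathbf Y$ that avoids $\mathbf X$. We enlarge the domains by two kinds of coordinates.

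*Signs.* Let $j$ range over all pairs consisting of a study and a closed set $\mathbf S_j\subseteq\mathbf D$ with an undetermined component. Take $\mathbf T_j$ from Lemma 1. For each $j$, give every edge inside $\mathbf T_j$ a sign in $\{\pm1\}$, stored at its tail. For $W\in\mathbf T_j$, let $\chi_{j,W}$ be the product of these signs over the edges incident to $W$.

Choose reals $c_{j,W}$ that equal $1/2$ on $\mathbf T_j\setminus\mathbf S_j$ and satisfy $\prod_{W\in\mathbf T_j}c_{j,W}=-1$. Put

$$g_{j,W}=1+c_{j,W}\chi_{j,W},\qquad g^-_W=\prod_{j:\,W\in\mathbf T_j\setminus\mathbf S_j}g_{j,W},\qquad g^+_W=\prod_{j:\,W\in\mathbf T_j\cap\mathbf S_j}g_{j,W}.$$

The function $g_W^-$ is positive. It averages to one over the signs stored at $W$, because $W$ has a child in each relevant $\mathbf T_j$.

*Phases.* Give every edge into $\mathbf D$ a cube root of unity, stored at its tail. Each $Y\in\mathbf Y$ stores one further cube root $\zeta_Y$. Every $W\in\mathbf D$ now stores at least one phase. Let $\tau_W$ be the product of the phases stored at $W$ and the conjugates of the phases on its incoming edges.

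Define the mechanism of $W$ by its density with respect to the uniform distribution on its enlarged domain:

$$g_W^-+\varepsilon\,g_W^+\big(\tau_W\theta_W+\overline{\tau_W\theta_W}\big)\quad\text{if }W\in\mathbf D,\qquad\quad g_W^-\quad\text{otherwise}.\tag{2}$$

For small $\varepsilon>0$ this is a positive model of $\mathcal G$. Build a second model from $\theta'$ with the same $\varepsilon$. When expanding a product of these densities, write $\kappa_W=0,1,-1$ for the choice of the first, second or third summand at $W$. Set $\kappa_W=0$ outside $\mathbf D$ and on intervened vertices.

*The studies agree.* The phase on an edge $U\to W$ has exponent $\kappa_U-\kappa_W$. If $U$ is hidden, the term averages to zero unless $\kappa_U=\kappa_W$. In a surviving term, therefore, $\mathbf S=\{W:\kappa_W\ne0\}$ is closed and $\kappa$ is constant on its components.

The term factorizes into averages over the phases, over the signs of each $j$, and over the original values. Only the last depends on $\theta$. It is a constant times the product of $Q[\mathbf C]$ or $\overline{Q[\mathbf C]}$ over the components $\mathbf C$ of $\mathbf S$. If all components are determined, the term is the same in both models.

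Otherwise the study and $\mathbf S$ form one of the pairs $j$, and the signs of $j$ contribute the average of $\prod_{W\in\mathbf T_j}g_{j,W}$. Expand this product over subsets of $\mathbf T_j$. Every nonempty proper subset contains exactly one end of some hidden edge of $\mathbf T_j$, so its term averages to zero. The remaining two terms sum to $1+\prod_Wc_{j,W}=0$.

*The effect is retained.* Intervene on $\mathbf X$, setting the original coordinates to $\mathbf x$ and all new coordinates to one. Consider the expectation of $1[\mathbf Y=\mathbf y]\prod_Y\overline{\zeta_Y}$, where the indicator refers to the original coordinates. It involves only the mechanisms in $\mathbf D$. Averaging the phases forces $\kappa=1$ on $\mathbf Y$, and hence on all of $\mathbf D$.

The signs of $j$ now contribute the average of $\prod_{W\in\mathbf T_j\cap\mathbf S_j}g_{j,W}$. A nonempty subset of $\mathbf T_j\cap\mathbf S_j$ is a proper subset of $\mathbf T_j$. It therefore contains exactly one end of an edge of $\mathbf T_j$ that is hidden in the study of $j$. By closedness the tail of this edge lies in $\mathbf S_j\subseteq\mathbf D$, so its sign is averaged out. Thus each $j$ contributes one.

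The expectation is consequently $\varepsilon^{|\mathbf D|}q(\theta)$ divided by the product of the original domain sizes in $\mathbf D$. By identifiability it is the same in both models. □

## 4 A Universal Pseudoinverse Formula

We now turn Lemma 2 into a formula. We use Kollár's effective Nullstellensatz [9]. Suppose that $f_1,\dots,f_k$ are polynomials of degree at most $\Delta\ge3$ in $m$ variables, and that $f$ vanishes on their common complex zeros. Then $f^s=\sum_i a_if_i$ for some $s\le\Delta^m$ and some polynomials $a_i$ with $\deg(a_if_i)\le(1+\deg f)\Delta^m$.

**Theorem 1** (One Pseudoinverse Suffices)**.** *Let $\mathcal G$ have $n$ variables and at most $\ell$ bidirected edges at each variable. Suppose that the effect of $\mathbf X$ on $\mathbf Y$ is identifiable from a collection of unconditional studies. Fix domains with at most $d\ge2$ states, and fix $\mathbf x,\mathbf y$. Then a pseudoinverse formula with rational coefficients and order $2^{d^{O((\ell+1)n)}}$ equals $P_{\mathbf x}(\mathbf y)$ in every positive model.*

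*Proof.* Consider a positive model with data $\mathbf p$ and effect $q_0$. The length of $\mathbf p$ is $L\le(3d)^n$. The vector $(\mathbf p,q_0)$ is an average over the value of any one latent variable. Applying Carathéodory's theorem to the latent variables in turn, as in [17], we can give each of them $L+2$ states without changing this vector.

Complex models on these domains have $m=d^{O((\ell+1)n)}$ entries. Let the polynomials $f_i$ be the entries of $\mathbf F(\theta)-\mathbf p$ together with the normalization constraints. These polynomials and $q$ have degree at most $\Delta=n^2$. The $f_i$ have a common zero with $q=q_0$. By Lemma 2, $q=q_0$ at every common zero.

Put $r=\Delta^m$. Let $\mathcal U$ be the space of real univariate polynomials $\psi$ of degree at most $r$ such that

$$\psi(q(\theta))=\sum_i a_i(\theta)f_i(\theta)\quad\text{for some real }a_i\text{ of degree at most }(1+\Delta)r.$$

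Every member of $\mathcal U$ vanishes at $q_0$. By the Nullstellensatz, after taking real parts, $\mathcal U$ contains $(z-q_0)^s$ for some $s\le r$.

Let $k_0\in\{1,\dots,r\}$ be the least order of vanishing at $q_0$ of a member of $\mathcal U$. The greatest common divisor of that member and $(z-q_0)^s$ is $(z-q_0)^{k_0}$, and Bézout's identity expresses it with cofactors of degree at most $r$. Hence, for $0\le k\le r$, the space $\sum_{j=0}^{2r}z^j\mathcal U$ contains a monic polynomial of degree $k$ exactly when $k\ge k_0$. For $k=k_0$, that polynomial must be $(z-q_0)^{k_0}$.

The existence of such a monic polynomial is the solvability of a linear system $\mathbf K_k\mathbf z=\mathbf b_k$. The unknowns are its lower coefficients, the coefficients of $2r+1$ members of $\mathcal U$, and the coefficients of their multipliers $a_i$. The matrix $\mathbf K_k$ is affine in $\mathbf p$ with integer coefficients, and $\mathbf b_k$ is constant. The dimensions are at most $L\,r^{O(m)}$.

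The indicator of solvability is

$$\iota_k=1+\operatorname{rank}\mathbf K_k-\operatorname{rank}[\mathbf K_k\mid\mathbf b_k].$$

Let $\lambda_k$ be the coordinate of $\mathbf K_k^\dagger\mathbf b_k$ that represents the coefficient of $z^{k-1}$ in the monic polynomial. Since $\mathbf K_k^\dagger\mathbf b_k$ solves the system whenever it is solvable, $\lambda_{k_0}=-k_0q_0$. Therefore

$$q_0=-\sum_{k=1}^r\frac{(\iota_k-\iota_{k-1})\,\lambda_k}{k}.\tag{3}$$

Substitute $\operatorname{rank}\mathbf K=\operatorname{tr}(\mathbf K\mathbf K^\dagger)$ and expand. Each term is an affine function of $\mathbf p$ times an entry of $\mathbf K^\dagger$ times an entry of $\mathbf K'^\dagger$, where $\mathbf K$ and $\mathbf K'$ are affine in $\mathbf p$. Because $(\mathbf K\otimes\mathbf K')^\dagger=\mathbf K^\dagger\otimes\mathbf K'^\dagger$, each term is a pseudoinverse formula.

Finally, place the matrices of all terms along a block diagonal and concatenate their vectors. This gives a single formula of order $L^{O(1)}r^{O(m)}=2^{d^{O((\ell+1)n)}}$. □

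Thus unconditional studies never call for radicals, eigenvalues or inequalities. In particular, an identifiable effect is rational whenever the tables of a positive model are.

## 5 A Matching Lower Bound

The matrix in Thm. 1 is exponentially larger than the tables. We now show that this cannot be avoided.

**Theorem 2** (Size Lower Bound)**.** *There are constants $c>0$ and $n_0$ such that, for every $n\ge n_0$, there are a diagram on $n$ variables without bidirected edges and a collection of $O(1)$ observational studies with the following properties.*

1. *The effect of a variable $X$ on a variable $Y$ is identifiable.*
2. *For every $d\ge2$, there are domains with at most $d$ states, with $X$ and $Y$ binary, on which the following holds. Suppose that a matrix program of length $h$ and order $N$ outputs a number strictly on the same side of $1/2$ as $P_{X=1}(Y=1)$, in every positive model in which this effect is not $1/2$. Then*
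$$h\log_2(3N)\ge d^{\,cn}.$$

*In particular, a pseudoinverse formula for this effect that is valid in all positive models has order $2^{d^{\Omega(n)}}$.*

The proof produces a quadratic curve of tables along which the effect crosses $1/2$ exponentially often. The difficulty is that the effect must be identifiable in every positive model, including those unrelated to the curve. We first obtain both properties for representations of a group (Sec. 5.1). We then transfer them to matrix products (Sec. 5.2) and to a diagram (Sec. 5.3), and conclude by counting degrees (Sec. 5.4).

Let $\phi(t)=t^2-2$, and write $\phi^i$ for its $i$-th iterate. For an integer $\nu\ge2$ and $\eta\in\{0,1\}$, put

$$\Theta_\eta=\{t\in[-2,2]:\phi^{\nu-1}(t)=\eta\}.$$

Since $\phi(2\cos\vartheta)=2\cos2\vartheta$, the interval $[-2,2]$ contains $2^{\nu-1}$ disjoint open intervals that each meet both $\Theta_0$ and $\Theta_1$.

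### 5.1 A Matrix Determined by Other Matrices

We use two published results. By Mal'cev's theorem [15], any two distinct elements of a finitely generated group of real matrices have distinct images in some finite quotient.

The second result concerns the Steinberg group $\mathrm{St}_4(R)$ of a ring $R$. It has generators $E_{ij}(a)$ for $a\in R$ and distinct $i,j\in\{1,\dots,4\}$. Its relations are

$$E_{ij}(a)E_{ij}(a')=E_{ij}(a+a'),\qquad [E_{ij}(a),E_{jk}(a')]=E_{ik}(aa')\quad(i\ne k),$$

and $[E_{ij}(a),E_{kl}(a')]=1$ when $j\ne k$ and $i\ne l$. Krstić and McCool [10, Thm. 3] proved that $\mathrm{St}_4(R)$ is finitely presented whenever the unital associative ring $R$ is.

Property (a) below is a finite-dimensional version of Isbell's notion of a dominion [6].

**Lemma 3.** *There are a finitely presented group $\Gamma$, a finite set $\Sigma\subset\Gamma$ containing $1$, and an element $o\notin\Sigma$ with $o^6=1$, such that:*

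*(a) Two representations of $\Gamma$ on the same finite-dimensional real space that agree on $\Sigma$ agree on $o$.*

*(b) For each $\nu\ge2$ there are $4\nu\times4\nu$ matrices $\mathbf J_0,\mathbf J_1$ with $\operatorname{tr}\mathbf J_\eta^3=4\nu-4\eta$, and matrices $\mathbf L_g(t)$, $g\in\Sigma$, that are affine in $t$. For every $t\in\Theta_\eta$ there is a representation $\pi_t$ with $\pi_t(o)=\mathbf J_\eta$ and $\pi_t(g)=\mathbf L_g(t)$ for $g\in\Sigma$. For each fixed $g\in\Gamma$, the entries of $\pi_t(g)$ are bounded independently of $\nu$ and $t$.*

*Proof.* Let $R$ be the ring with generators $s,s^{-1},e,\xi,w$ and relations

$$ss^{-1}=s^{-1}s=1,\qquad e^2=e,\qquad ew=\xi e,\qquad s(1-e)w=(w^2-2)\,s(1-e).$$

Put $\alpha=es^{-1}wse$, and let $R_0$ be the subring generated by $1,s,e,\xi$. With $v_i=e\,(s(1-e))^i$, induction gives

$$v_iw=\phi^i(\xi)\,v_i,\qquad es^k=\sum_{i=0}^k es^{k-i}v_i.$$

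Hence $es^kw\in R_0$ for every $k\ge0$. In a finite quotient of $R$, the element $s^{-1}$ is a nonnegative power of $s$. The image of $\alpha$ in such a quotient therefore lies in the image of $R_0$.

Let $o=E_{12}(\alpha)E_{21}(-\alpha)$, and let $\Gamma$ be $\mathrm{St}_4(R)$ with the extra relation $o^6=1$. Let $\Sigma$ consist of $1$ and all $E_{ij}(a)$ with $a\in\{1,s,e,\xi\}$. The subgroup $\langle\Sigma\rangle$ contains $E_{ij}(a)$ for every $a\in R_0$.

(a) Let $\psi$ be a homomorphism from $\Gamma$ to a finite group. The elements $a$ with $\psi(E_{ij}(a))=1$ for all $i\ne j$ form an additive subgroup of finite index in $R$. By the commutator relations it is a two-sided ideal. So $\alpha$ is congruent to an element of $R_0$ modulo this ideal, and $\psi(o)\in\psi(\langle\Sigma\rangle)$.

Suppose that $\rho$ and $\rho'$ agree on $\Sigma$ but not on $o$. By Mal'cev's theorem, a homomorphism $\lambda$ from the group generated by both images to a finite group separates $\rho(o)$ from $\rho'(o)$. Then $\psi=(\lambda\rho,\lambda\rho')$ maps $\langle\Sigma\rangle$ into the diagonal and maps $o$ outside it, a contradiction.

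(b) Represent $R$ by matrices indexed by $0,\dots,\nu-1$. Let $s$ have ones in positions $(i,i+1\bmod\nu)$, let $e$ project onto coordinate $0$, and set $\xi=tI$ and $w=\operatorname{diag}(\phi^i(t))_i$. The relations hold, and $\alpha=\eta e$ for $t\in\Theta_\eta$.

Send $E_{ij}(a)$ to the $4\times4$ block identity matrix with $a$ added in block $(i,j)$. The image $\mathbf J_\eta$ of $o$ is the identity if $\eta=0$. If $\eta=1$, it differs from the identity only in one principal submatrix $\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$, whose cube is $-I$. This gives $\mathbf J_\eta^6=I$ and the stated trace.

The entries are bounded because the ring generators have operator norm at most two. Finally $o\notin\Sigma$, because no affine function of $t$ equals $\mathbf J_0$ on $\Theta_0$ and $\mathbf J_1$ on $\Theta_1$. □

### 5.2 Cycles of Three Matrices

**Letters and Rules** Take a finite presentation of $\Gamma$ whose generating set is closed under inverses and contains $\Sigma$ and all powers of $o$. Let the set of *letters* $\Lambda\subset\Gamma$ consist of the generators and the values of all prefixes of the relators.

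A *rule* is a tuple $r=(g,h,g',h')\in\Lambda^4$ with $gh=g'h'$ and $g\ne g'$. It follows that $h\ne h'$. Suppose that a matrix-valued map $\rho$ on $\Lambda$ satisfies $\rho(1)=I$ and $\rho(g)\rho(h)=\rho(g')\rho(h')$ for every rule. Then $\rho(g)\rho(h)=\rho(gh)$ whenever $g,h,gh\in\Lambda$, so its values on the generators define a representation of $\Gamma$.

**Cells and Views** The finite set $\Omega$ of *slots* contains the letters, two additional copies of each $g\in\Sigma$, and two *markers* $r^+,r^-$ for each rule. Thus each $g\in\Sigma$ has three copies, counting itself.

A *cell* is a matrix-valued multilinear function $\mathbf C$ with one vector argument per slot, together with a *default* vector $f_s$ for each slot $s$. We write $\mathbf C\langle s,s'\rangle$ for the function in which the listed slots are *free* and all others hold their defaults.

A *cycle* consists of three cells, indexed modulo three, such that the products $\mathbf C_i\mathbf C_{i+1}$ are defined. Its *value* is $\operatorname{tr}(\mathbf C_1\langle\rangle\mathbf C_2\langle\rangle\mathbf C_3\langle\rangle)$. Its *views* are the following multilinear functions, for every $i$:

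- (V1) $\mathbf C_i\langle o\rangle$;
- (V2) $\mathbf C_i\langle s,s'\rangle$ for distinct copies $s,s'$ of a letter in $\Sigma$;
- (V3) $\mathbf C_i\langle g,r^+\rangle\,\mathbf C_{i+1}\langle h,r^-\rangle$ and $\mathbf C_i\langle g',r^+\rangle\,\mathbf C_{i+1}\langle h',r^-\rangle$ for each rule $r=(g,h,g',h')$.

The next proof substitutes parts of one model into another, a device also used in [8].

**Lemma 4.** *Two cycles with the same dimensions and the same views have the same value.*

*Proof.* Mark the second cycle with primes. For each slot $s$, let $\mathbf G_s$ be the $3\times3$ block matrix whose block $(i,i+1)$ is $\mathbf C_i\langle s\rangle$ evaluated at the default $f'_{i,s}$ of the other cycle. Its other blocks are zero. Define $\mathbf G'_s$ symmetrically.

Evaluating (V2) at the primed default in slot $s$ and the unprimed default in slot $s'$ gives $\mathbf G_s=\mathbf G'_{s'}$. For the three copies $g,s,s'$ of a letter $g\in\Sigma$, we obtain

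$$\mathbf G_g=\mathbf G'_s=\mathbf G_{s'}=\mathbf G'_g.$$

Evaluating (V3) at primed defaults in the letters and unprimed defaults in the markers gives

$$\mathbf G_g\mathbf G_h=\mathbf G'_{r^+}\mathbf G'_{r^-}=\mathbf G_{g'}\mathbf G_{h'}.$$

Thus $\mathbf G$ satisfies every rule, and by symmetry so does $\mathbf G'$. By (V1), $\operatorname{tr}\mathbf G_o^3$ is three times the value of the second cycle, and $\operatorname{tr}\mathbf G_o'^3$ is three times the value of the first.

The rules $(g,1,1,g)$ show that $\mathbf G_1=\mathbf G_1'$ commutes with $\mathbf G_g$ and $\mathbf G'_g$ for every letter $g$. These matrices therefore preserve the decomposition of the space into a part where $\mathbf G_1$ is nilpotent and a part where it is invertible.

On the first part, the rules give $\mathbf G_o^6=\mathbf G_o'^6=\mathbf G_1^6$. So $\mathbf G_o$ and $\mathbf G_o'$ are nilpotent there, and both traces vanish. On the second part, $g\mapsto\mathbf G_g\mathbf G_1^{-1}$ and $g\mapsto\mathbf G'_g\mathbf G_1^{-1}$ define representations that agree on $\Sigma$. Lemma 3(a) gives $\mathbf G_o=\mathbf G_o'$ there. □

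We next build cycles whose views depend on $\pi_t$ only through its restriction to $\Sigma$.

**Lemma 5.** *For each $\nu\ge2$ there are cycles indexed by $t\in\Theta_0\cup\Theta_1$, with common dimensions $O(\nu^2)$, such that:*

*(a) the value is $2(-1)^\eta$ for $t\in\Theta_\eta$;*

*(b) each coefficient of each view is given on $\Theta_0\cup\Theta_1$ by a single polynomial in $t$ of degree at most two;*

*(c) all coefficients of the cells and defaults are bounded by an absolute constant.*

*Proof.* Fix $t\in\Theta_\eta$, and write $\pi=\pi_t$ and $\bar\eta=1-\eta$. The three cells will be identical.

Write the argument in slot $s$ as $(1,\beta_s,\mathbf N_s^0,\mathbf N_s^1)$, with a scalar $\beta_s$ and two $4\nu\times4\nu$ matrices. A function that is affine in each triple $(\beta_s,\mathbf N_s^0,\mathbf N_s^1)$ extends uniquely to a multilinear function, so we work with such functions. Every default has $\beta_s=\eta$. The default of a letter $g$ also has $\mathbf N_g^\eta=\mathbf J_\eta$ and $\mathbf N_g^{\bar\eta}=\pi(g)$. The matrices in the other defaults are zero.

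For $k\in\{0,1\}$ and each slot $s$ that is not a marker, define an affine function $\mathbf H_s^k$ of that slot:

- If $s$ is a copy of $g\in\Sigma$, it is the affine function of $\beta_s$ that equals $\mathbf J_k$ at $k$ and $\mathbf L_g(t)$ at $1-k$.
- If $s=o$, it is $(1-\beta_s)\mathbf J_0+\beta_s\mathbf J_1$.
- Otherwise it is $\mathbf N_s^k$.

These definitions do not involve $\eta$, and they are affine in $t$. At the defaults, $\mathbf H_s^\eta=\mathbf J_\eta$ for every such slot, and $\mathbf H_g^{\bar\eta}=\pi(g)$ for every letter.

Let $\mu_s=\beta_s$ if $\eta=0$, and $\mu_s=1-\beta_s$ if $\eta=1$. Thus $\mu_s$ vanishes at the default.

Divide the rows and columns of $\mathbf C$ into a block $0$ of size $4\nu$, a block of size $12\nu$ for each rule $r=(g,h,g',h')$, and a block $*$ of size $4\nu-2$. The nonzero blocks are $\mathbf C_{**}=-I$ and

$$\mathbf C_{00}=\prod_r(1-\mu_{r^+})(1-\mu_{r^-})\cdot\Big[\mathbf J_\eta+\sum_s(\mathbf H_s^\eta-\mathbf J_\eta)+\sum_{g\in\Sigma}\sum_{\{s,s'\}}\mu_s\mu_{s'}\big(\mathbf J_0+\mathbf J_1-2\mathbf L_g(t)\big)\Big],$$

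$$\mathbf C_{0r}=\mu_{r^+}\begin{pmatrix}\mathbf H_g^{\bar\eta}&\mathbf H_{g'}^{\bar\eta}&-\pi(g)\end{pmatrix},\qquad \mathbf C_{r0}=\mu_{r^-}\begin{pmatrix}\mathbf H_h^{\bar\eta}\\ \mathbf H_{h'}^{\bar\eta}\\ \pi(h)\end{pmatrix}.$$

The first sum runs over slots that are not markers. The innermost sum runs over the three pairs of copies of $g$.

Property (c) follows from Lemma 3(b). At the defaults only $\mathbf C_{00}=\mathbf J_\eta$ and $\mathbf C_{**}$ remain. The value is therefore $(4\nu-4\eta)-(4\nu-2)$, which proves (a).

For (b), every view is supported on the blocks $00$ and $**$, and the latter is constant. We compute block $00$.

In (V1) it is $(1-\beta_o)\mathbf J_0+\beta_o\mathbf J_1$.

In (V2) it is the biaffine function of $(\beta_s,\beta_{s'})$ that equals $\mathbf J_0$ at $(0,0)$, $\mathbf J_1$ at $(1,1)$, and $\mathbf L_g(t)$ at $(0,1)$ and $(1,0)$.

In the first view of (V3) it is

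$$(1-\mu_{r^+})(1-\mu_{r^-})\,\mathbf H_g^\eta\mathbf H_h^\eta+\mu_{r^+}\mu_{r^-}\big(\mathbf H_g^{\bar\eta}\mathbf H_h^{\bar\eta}+\pi(g')\pi(h')-\pi(g)\pi(h)\big).$$

The last two products cancel because $\pi$ is a representation. For either value of $\eta$, what remains is

$$(1-\beta_{r^+})(1-\beta_{r^-})\,\mathbf H_g^0\mathbf H_h^0+\beta_{r^+}\beta_{r^-}\,\mathbf H_g^1\mathbf H_h^1.$$

In the second view, $\pi(g)\pi(h)$ cancels with its negative and leaves the same expression in $g',h'$. None of these expressions involves $\eta$, and all have degree at most two in $t$. □

### 5.3 The Causal Diagram

The diagram $\mathcal G_0$ has variables $X,Y,B_1,B_2,B_3$, and a pair $Z_{i,s}\to A_{i,s}$ for each cell $i$ and slot $s$. Write $\mathbf A_i=\{A_{i,s}\}_s$, and let $\mathbf Z$ be the set of all $Z_{i,s}$. Single out one member $Z_*$ of $\mathbf Z$. The remaining edges are given by

$$\begin{aligned}\mathrm{pa}(Z_*)&=\{X\}\cup(\mathbf Z\setminus\{Z_*\}),&\mathrm{pa}(B_2)&=\{B_1\}\cup\mathbf A_1,\\ \mathrm{pa}(B_3)&=\{B_2\}\cup\mathbf A_2,&\mathrm{pa}(Y)&=\{B_3,B_1\}\cup\mathbf A_3.\end{aligned}$$

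The collection $\mathbb D_0$ contains $P(X,\mathbf Z)$ and one observational study for each view. Suppose that a view begins at cell $i$ and ends at cell $j\in\{i,i+1\}$. Let $\mathbf R$ consist of the $A$-variables of its free slots and the $Z$-variables of all other slots of its cells. The study records $\mathbf R$, $B_i$ and $B_{j+1}$. It also records $Y$ if the view involves cell 3.

**Lemma 6.** *The effect of $X$ on $Y$ is identifiable from $(\mathcal G_0,\mathbb D_0)$.*

*Proof.* Fix a positive model and values $\mathbf z,y$. Form a cycle with defaults $f_{i,s}=\mathbf P(A_{i,s}\mid z_{i,s})$. Cell $i$ has rows $b_i$ and columns $b_{i+1}$, and the coefficients of the three cells are

$$P(b_1)P(b_2\mid b_1,\mathbf a_1),\qquad P(b_3\mid b_2,\mathbf a_2),\qquad P(y\mid b_3,b_1,\mathbf a_3).$$

The value of this cycle is $P(y\mid\mathbf z)$.

Take a view, and condition on a value $\mathbf r$ consistent with $\mathbf z$. The unrecorded $A$-variables of its cells then have their default distributions. They are independent of one another, of the other $A$-variables, and of $B_1$. The coefficients of the view are therefore as follows.

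| Cells | Coefficient | Cells | Coefficient |
|---|---|---|---|
| 1 | $P(b_1,b_2\mid\mathbf r)$ | 1, 2 | $P(b_1,b_3\mid\mathbf r)$ |
| 2 | $P(b_3\mid b_2,\mathbf r)$ | 2, 3 | $P(y\mid b_2,b_1,\mathbf r)$ |
| 3 | $P(y\mid b_3,b_1,\mathbf r)$ | 3, 1 | $P(b_2,b_3,y\mid\mathbf r)/P(b_3\mid b_2,\mathbf r)$ |

For the last entry, note that $P(b_1,b_2,b_3,y\mid\mathbf r)$ is the product of the entries of cells 1 and 3 with $P(b_3\mid b_2,\mathbf r)$, and sum over $b_1$.

Every coefficient is computable from the corresponding study. By Lemma 4, the studies determine $P(y\mid\mathbf z)$. Hence they determine $P_x(y)=\sum_{\mathbf z}P(\mathbf z\mid x)P(y\mid\mathbf z)$. □

**Lemma 7.** *There is a constant $c_0$ with the following property. Let $\nu\ge2$ and $M\ge c_0\nu^2$. Give each $A$- and $B$-variable $2M$ states, and give the other variables the states $\pm1$. Then there are a number $\gamma=M^{-O(1)}$, $\gamma>0$, and a polynomial curve $\mathbf p(t)$ of degree at most two such that, for every $t\in\Theta_\eta$, some positive model has data $\mathbf p(t)$ and $P_{X=1}(Y=1)=\frac12+(-1)^\eta\gamma$.*

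*Proof.* Pad the cycle of Lemma 5 with zeros so that all dimensions equal $M$. Regard a state of an $A$- or $B$-variable as an index in $\{1,\dots,M\}$ together with a sign. Let all roots be uniform. Give each other variable $V$ the density

$$1+\varepsilon\,\omega_V\cdot(\text{product of the signs of }V\text{ and its parents})$$

with respect to the uniform distribution. Here $\omega_{Z_*}=1$, and $\omega_{A_{i,s}}$ is the indexed entry of $f_s$. For $V=B_2,B_3,Y$, the number $\omega_V$ is the indexed coefficient of cell $1,2,3$, respectively. By Lemma 5(c), a small absolute constant $\varepsilon>0$ makes the model positive.

To compute a marginal, expand the product of these factors over subsets of factors. A term survives only if each unrecorded variable occurs in an even number of chosen factors. The variables $X$ and $Y$ occur in one factor each, and every other variable occurs in exactly two. Link two factors when they share an unrecorded variable. A surviving subset is then a union of linked classes, none of which contains an unrecorded $X$ or $Y$.

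In the study of a view there are two classes. One consists of the cells of the view and the $A$-factors of its non-free slots. Every other factor is linked to that of $Z_*$, which contains the unrecorded $X$. Each entry of this study is therefore a fixed affine function of a coefficient of the view. By Lemma 5(b), it has degree at most two in $t$.

In $P(X,\mathbf Z)$, every factor except that of $Z_*$ lies in the class of the unrecorded $Y$. This table is therefore constant in $t$.

In $P(X,Y)$, all factors form one class. Its density is $1+\gamma xy\cdot2(-1)^\eta$, where $\gamma=\varepsilon^{3|\Omega|+4}M^{-3|\Omega|-3}$. Since $X$ is a uniform root, the claim follows. □

### 5.4 Degree of a Matrix Program

It remains to apply a degree argument of the kind that is standard in algebraic complexity [2].

**Lemma 8.** *Suppose that the entries of $\mathbf p(t)$ are rational functions with a common denominator, and that it and all numerators have degree at most $D$. For a matrix program of length $h$ and order $N$, there are polynomials $a$ and $\delta\ne0$ of degree at most $D(3N)^h$ such that the output is $a(t)/\delta(t)$ whenever $\delta(t)\ne0$.*

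*Proof.* We maintain such a representation, with a common denominator $\delta$, for the inputs and all computed entries. It suffices to show that one step multiplies the degree bound $D$ by at most $3N$. A polynomial step uses the denominator $\delta^N$ and multiplies the bound by at most $N$.

Consider the pseudoinverse of $\mathbf K(t)/\delta(t)$, where $\mathbf K$ is a polynomial matrix. Let $k$ be the largest rank of $\mathbf K(t)$ over real $t$. The case $k=0$ is trivial. Let $\sigma_0=1,\sigma_1,\dots$ be the coefficients of the characteristic polynomial of $\mathbf K\mathbf K^\top$, starting from the leading one. The polynomial $\sigma_k$ is nonzero exactly where the rank is $k$. At those points the Cayley–Hamilton theorem gives [3]

$$\mathbf K^\dagger=-\sigma_k^{-1}\,\mathbf K^\top\sum_{j=0}^{k-1}\sigma_j(\mathbf K\mathbf K^\top)^{k-1-j}.$$

Over the new denominator $\delta\sigma_k$, all degrees are at most $(2N+1)D$. □

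*Proof of Theorem 2.* Let $n_1$ be the number of variables of $\mathcal G_0$, and put $k=\lfloor n/n_1\rfloor$. Replace each $A$- and $B$-variable by a complete acyclic graph on $k$ variables. These inherit all its edges and are always recorded together. Add isolated variables to reach $n$.

Merging each block turns a positive model of the new diagram into a positive model of $\mathcal G_0$. Lemma 6 therefore gives the first claim.

In each block, give one variable two states and the others $d$ states. By the chain rule, the new diagram realizes the models of Lemma 7 with $M=d^{k-1}$ and $\nu=\lfloor\sqrt{M/c_0}\rfloor$.

Run the program on $\mathbf p(t)$. By Lemma 8, its output minus $1/2$ equals $a(t)/\delta(t)$ wherever $\delta(t)\ne0$, for polynomials of degree at most $2(3N)^h$. The output minus $1/2$ is positive on $\Theta_0$ and negative on $\Theta_1$.

If $a=0$, then $\delta$ vanishes on $\Theta_0$. Otherwise the nonzero polynomial $a\delta$ has a zero in each of the $2^{\nu-1}$ disjoint intervals that meet both sets. In either case $2^{\nu-1}\le4(3N)^h$, so

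$$h\log_2(3N)\ge\nu-3.$$

For suitable $c$ and $n_0$, the right side is at least $d^{cn}$ for all $d\ge2$ and $n\ge n_0$. □

The proof also applies to programs that approximate the effect with error less than $\gamma=d^{-O(n)}$. Moreover, the diagram does not depend on $d$. A fixed expression in sums, products, ratios and pseudoinverses of tables has bounded length and order polynomial in $d$. Hence no such expression, including any that an extension of the algorithm in [13] could return, computes this effect in all positive models.

## 6 Conditional Distributions

The algorithm of [13] also accepts conditional distributions as input. We show that Thm. 1 does not extend to them. The example combines two known facts: odds ratios survive certain kinds of selection [1], and matrix scaling is unique [19].

**Proposition 1.** *In the diagram $S\leftarrow X\to Y\to T$, the effect of $X$ on $Y$ is identifiable from $P(X)$, $P(Y)$ and $P(X,Y\mid S,T)$. Even for binary variables, no matrix program computes it in all positive models.*

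*Proof.* For fixed $s,t$, the conditional table is proportional to $P(x,y)P(s\mid x)P(t\mid y)$. If positive models $P$ and $P'$ have the same data, then $\log(P(x,y)/P'(x,y))$ is therefore a function of $x$ plus a function of $y$. Since the marginals agree,

$$\sum_{x,y}\big(P(x,y)-P'(x,y)\big)\log\frac{P(x,y)}{P'(x,y)}=0.$$

Every summand is nonnegative, so $P(x,y)=P'(x,y)$. This identifies $P_x(y)=P(y\mid x)$.

For $u\in(1,2)$ and states in $\{0,1\}$, let

$$P(x,y,s,t)\propto u^{2(1-x)(1-y)}\,2^{sx+ty}\,w_sw_t,\qquad w_0=2-u,\quad w_1=u-1.$$

This is a positive model of the diagram. Since $\sum_s2^{sx}w_s=u^x$, the table $P(x,y)$ is proportional to $u^2$ on the diagonal and to $u$ off it. Both marginals are thus uniform, and $P_0(0)=u/(1+u)$.

All available probabilities are rational functions of $u^2$. By Lemma 8, so is the output of any matrix program, outside a finite set. But $u/(1+u)$ is not a rational function of $u^2$. □

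## 7 Conclusion

In this paper, we measured the reach of matrix equations in causal identification for positive discrete models. With unconditional studies, identifiability extends to complex solutions (Lemma 2 in Sec. 3), and one pseudoinverse computes every identifiable effect once the domains are fixed (Thm. 1 in Sec. 4). Without bidirected edges, the worst-case order of the matrix is $2^{d^{\Theta(n)}}$, and a fixed amount of nesting does not reduce it (Thm. 2 in Sec. 5). With conditional inputs, pseudoinverses of any size can fail (Prop. 1 in Sec. 6).

Our lower bound concerns formulas that are valid in every positive model, and it does not exclude short formulas under additional rank assumptions. The diagram $\mathcal G_0$ is also very large. Finding small diagrams with the same behavior, and determining whether the dependence on $\ell$ in Thm. 1 is necessary, are directions for future work.

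## References

[1] E. Bareinboim and J. Pearl. Controlling selection bias in causal inference. *AISTATS*, 2012.

[2] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[3] H. P. Decell. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Review*, 7, 1965.

[4] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.

[5] L. D. García-Puente, S. Spielvogel, and S. Sullivant. Identifying causal effects with computer algebra. *UAI*, 2010.

[6] J. R. Isbell. Epimorphisms and dominions. *Proceedings of the Conference on Categorical Algebra*. Springer, 1966.

[7] Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

[8] Y. Kivva, A. Novik, and N. Kiyavash. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

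[9] J. Kollár. Sharp effective Nullstellensatz. *Journal of the American Mathematical Society*, 1, 1988.

[10] S. Krstić and J. McCool. Presenting $GL_n(k\langle T\rangle)$. *Journal of Pure and Applied Algebra*, 141, 1999.

[11] J. J. R. Lee and I. Shpitser. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.

[12] S. Lee and E. Bareinboim. Causal effect identifiability under partial-observability. *ICML*, 2020.

[13] S. Lee and E. Bareinboim. Causal identification with matrix equations. *NeurIPS*, 2021.

[14] S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

[15] A. I. Mal'cev. On isomorphic matrix representations of infinite groups. *Matematicheskii Sbornik*, 8, 1940.

[16] A. Nash, L. Segoufin, and V. Vianu. Views and queries: Determinacy and rewriting. *ACM Transactions on Database Systems*, 35, 2010.

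[17] D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

[18] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[19] R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *American Mathematical Monthly*, 74, 1967.

[20] J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.
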